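# Online Nonstochastic Control with Curved Safety Constraints and No State Margin

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies online nonstochastic control of a known linear system whose state must always lie in a convex set. Existing guarantees for this problem need a policy that keeps a positive distance from the boundary of the set. We ask whether curvature of the boundary can replace this margin. It can whenever the controllability indices of the system differ by at most one, as they do for all single-input systems and for generic multi-input systems. If the state constraint is uniformly convex with modulus $\alpha$ and order $q$, our algorithm is safe under all bounded disturbances and has regret $\tilde{\mathcal O}(\sqrt T+\alpha^{-1/(q-1)}T^{(q-2)/(q-1)})$. Only the input constraint needs a margin. Ellipsoids therefore admit $\tilde{\mathcal O}(\sqrt T)$ regret, whereas polytopes can force linear regret. A matching lower bound shows that the $\sqrt T$ rate persists exactly up to $q=3$. The condition on the indices cannot be dropped: without it, an intersection of Euclidean balls can force regret $\Omega(T^{1-2^{1-m}})$ on a system with $m$ inputs.

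## I. Introduction

In online nonstochastic control, a learner operates a linear system under adversarial disturbances and costs, and competes with the best linear policy in hindsight [1]. Hard constraints were added to this model by Li, Das and Li [2] for polytopes, and by Jiang, Hutchinson and Alizadeh [3] for general convex sets. Both works obtain $\tilde{\mathcal O}(\sqrt T)$ regret without violating a constraint.

Both rely on a *buffer zone*. Changing between two safe policies causes a transient that may be unsafe, so the constraints are tightened to leave room for it. This requires a policy that stays at distance $\epsilon_*>0$ from the boundary, and the regret bounds diverge as $\epsilon_*\to0$. They give no guarantee when the state constraint is as tight as the disturbances allow.

The analysis in [3] shows that curved constraints are no harder than flat ones. We ask whether they are *easier*. In a curved set, an average of distinct safe states lies in the interior. This slack vanishes whenever the policies agree, and the adversary decides when that happens. We show that it can nevertheless pay for every transient, provided that the learner times its updates correctly. Our contributions are as follows.

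1. We propose Exponential Weights with Disagreement Budgets (EW-DB). On systems whose controllability indices differ by at most one, it needs no state margin. For strongly convex state constraints its regret is $\mathcal O(\sqrt{T\log T}+\alpha^{-1}\log T)$.
2. For this class of systems we determine the worst-case regret in both $T$ and $\alpha$, up to logarithms, for every order of uniform convexity.
3. We show that the guarantee can fail as soon as two indices differ by two. For arbitrary systems, strong convexity still allows $\tilde{\mathcal O}(\sqrt T)$ regret with a state margin as small as $T^{-1/2}$.

**Related Work:**

*Online Control with Constraints:* We use the model and benchmark of [3], and weaken the strict safety assumption of [2], [3]. Liu, Yang and Ying [4] bound cumulative violations. Asgari and Neely [5] obtain exact feasibility without tightening for a scalar storage model, where it suffices to clip the action.

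*General Online Nonstochastic Control:* Our architecture is an instance of Xu's counterfactual tracking [6]. That method simulates a family of policies, such as a finite cover of the feedback gains, and steers toward their weighted average. It treats unconstrained problems. Xu also shows that, for strongly convex *costs*, the gain from averaging pays for the transients when summed over time. Our use of curved *constraints* is analogous, but the payment must be made at every single step. This requirement leads to our update rule and to the role of the controllability indices.

*Online Convex Optimization:* Curved decision sets are known to improve regret rates [7], [8]. Slater's condition has been removed for cumulative constraints without dynamics [9]. We use the standard analysis of exponential weights [10], together with the ideas of delayed feedback [11] and of experts that abstain in some rounds [12].

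**Paper Overview:** Sections II and III give the problem and the preliminaries. Section IV develops the algorithm, and Section V states the guarantees and the lower bound. Section VI gives examples, and Section VII concludes. Deferred proofs are in the Appendix.

### A. Basic Notations

The Euclidean and spectral norms are written $\|\cdot\|$, and $[N]=\{1,\dots,N\}$. For a probability vector $\pi$ and a family $f^1,\dots,f^N$, we write $\pi[f^\bullet]=\sum_i\pi^if^i$. Constants hidden in $\mathcal O(\cdot)$ depend only on the parameters $A,B,q,\kappa,\gamma,\overline w,G$ introduced below. They do not depend on $T$, $\alpha$ or the margins. The notation $\tilde{\mathcal O}(\cdot)$ also hides powers of $\log T$.

## II. Problem Formulation

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad \|w_t\|_\infty\le\overline w, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and known $A$, $B\ne0$ and $\overline w>0$. We write $z_t=(x_t,u_t)$.

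**Online Nonstochastic Control.** For $t=0,\dots,T$, with $T\ge2$, the learner sees $x_t$ and chooses $u_t$. It then observes the function $c_t$ and pays $c_t(z_t)$. It can recover $w_t$ from $x_{t+1}$.

**Safety Constraints.** Closed convex sets $\mathcal X$ and $\mathcal U$ are given. An algorithm or policy is *safe* if $x_t\in\mathcal X$ and $u_t\in\mathcal U$ for all $t\le T$, whatever the disturbances and costs.

**Performance Metric.** Fix $\kappa\ge1$ and $\gamma\in(0,1]$. A gain $K$ is $(\kappa,\gamma)$-strongly stable if $A-BK=HLH^{-1}$ with $\|L\|\le1-\gamma$ and $\|K\|,\|H\|,\|H^{-1}\|\le\kappa$. Let $\mathcal K$ be the set of such gains for which $u_t=-Kx_t$ is safe. Writing $J_T$ for total cost, the regret is
$$\mathrm{Reg}_T(\mathcal A)=J_T(\mathcal A)-\inf_{K\in\mathcal K}J_T(K).$$

We use the shrinkage operation of [3], in the Euclidean norm:
$$\mathcal D_\Delta=\{x:\ x+y\in\mathcal D\text{ whenever }\|y\|\le\Delta\}.$$
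For convex $\mathcal D$,
$$x^i\in\mathcal D_{\Delta^i}\text{ for all }i\quad\Longrightarrow\quad\pi[x^\bullet]\in\mathcal D_{\pi[\Delta^\bullet]}. \tag{2}$$
To see this, given $0<\|y\|\le\pi[\Delta^\bullet]$, add $\Delta^iy/\pi[\Delta^\bullet]$ to each $x^i$ and average.

**Definition 1 (Uniform Convexity).** Let $\alpha\ge0$ and $q\ge2$. The set $\mathcal X$ is $(\alpha,q)$-*uniformly convex* if $\frac12(x+x')\in\mathcal X_{\alpha\|x-x'\|^q}$ for all $x,x'\in\mathcal X$.

Every convex set qualifies with $\alpha=0$. With $\alpha>0$, ellipsoids have order $q=2$, which is called strong convexity, and $\ell_q$ balls have order $q$. A Euclidean ball of radius $r$ has $\alpha=1/(8r)$.

**Definition 2 (Balanced System).** Let $\varrho_k$ be the rank of $[B,AB,\dots,A^{k-1}B]$, with $\varrho_0=0$. The *controllability indices* $\nu_1,\dots,\nu_m\ge0$ are defined by $\#\{j:\nu_j\ge k\}=\varrho_k-\varrho_{k-1}$ for $k\ge1$. The system is *balanced* if any two indices differ by at most one.

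Every single-input system is balanced. So is a generic pair $(A,B)$, for which $\varrho_k=\min\{km,n\}$. Controllability is not required.

**Assumption 1 (Loss Function).** Each $c_t$ is convex and differentiable. On every bounded set, the gradients have a known bound that does not depend on $t$ or $T$.

**Assumption 2 (Input Margin).** There are known $K_0\in\mathcal K$, $\epsilon_u\in(0,1]$ and $\epsilon_x\ge0$ such that $u_t^{K_0}\in\mathcal U_{\epsilon_u}$ and $x_t^{K_0}\in\mathcal X_{\epsilon_x}$ for all $t\le T$ and all disturbances.

Our main case is $\epsilon_x=0$, which [2] and [3] exclude. If in addition $\mathcal U=\mathbb R^m$, the assumption says only that $\mathcal K$ is nonempty.

## III. Preliminaries

We apply Brunovský's theorem [13] to the reachable subspace. It gives a matrix $F$ and a basis $e_1,\dots,e_m$ of $\mathbb R^m$ with two properties, where $M_k=(A-BF)^kB$:

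- $M_ke_j=0$ for $k\ge\nu_j$;
- the vectors $M_ke_j$, for $j\in[m]$ and $0\le k<\nu_j$, are linearly independent.

Put $\nu=\max_j\nu_j$ and $h=\nu+1$.

**Proposition 1.** *There is $\Lambda\ge1$, depending only on $(A,B)$, such that every $y=\sum_{k=0}^{\nu-1}M_kv_k$ satisfies:*

*(a) $\|M_kv_k\|\le\Lambda\|y\|$ for all $k\le\nu-1$;*

*(b) if the system is balanced, $\|v_k\|\le\Lambda\|y\|$ for all $k\le\nu-2$.*

*Proof.* For $k<\nu_j$, the $e_j$-coordinate of $v_k$ is a linear function of $y$, by independence. These coordinates determine $M_kv_k$. If every $\nu_j\ge\nu-1$, they also determine $v_k$ for $k\le\nu-2$. ∎

Call $p_t=u_t+Fx_t$ the *offset* of a trajectory, and set $p_t=0$ for $t<0$. Two trajectories of (1) with the same disturbances satisfy
$$x_t-x_t'=\sum_{k=0}^{\nu-1}M_k(p_{t-1-k}-p'_{t-1-k}), \tag{3}$$
$$z_t-z_t'=\sum_{k=0}^{\nu}\Psi_k(p_{t-k}-p'_{t-k}), \tag{4}$$
where $\Psi_0v=(0,v)$ and $\Psi_kv=(M_{k-1}v,-FM_{k-1}v)$ for $k\ge1$.

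Define
$$\psi=\sum_{k=0}^{\nu}\|\Psi_k\|,\qquad R=2\kappa^3\sqrt n\,\overline w/\gamma,\qquad D=2(1+\|F\|)R.$$
Strong stability gives $\|z_t^K\|\le R$ for $K\in\mathcal K$. Let $G>0$ bound $\|\nabla c_t\|$ on the ball of radius $R+\psi D$ about the origin.

## IV. The EW-DB Algorithm

EW-DB simulates $N$ safe policies, called experts, and plays a weighted average of their offsets. Its distinctive feature is a limit on when, and how fast, each weight may change.

**Constructing the Experts:**

Let $K_1,\dots,K_N$ be a maximal $1/T$-separated subset of $\mathcal K$ in the spectral norm. A volume comparison gives $N\le(1+2\kappa T)^{mn}$. For $\theta\in[0,1]$, expert $i$ follows
$$z_t^i=(1-\theta)z_t^{K_i}+\theta z_t^{K_0}.$$
This trajectory obeys (1), and $z_t^i$ is known before $u_t$ is chosen. The offsets satisfy $\|p_t^i-p_t^j\|\le D$. Since the learner's offset is an average of the $p_t^i$, equation (4) gives $\|z_t\|\le R+\psi D$.

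**Constructing the Budgets:**

An average of points $x^i\in\mathcal X$ is also the average of their pairwise midpoints. By Definition 1 and (2),
$$\pi[x^\bullet]\in\mathcal X_{\alpha V},\qquad V=\sum_{i,j}\pi^i\pi^j\|x^i-x^j\|^q. \tag{5}$$
If the experts' states differ by about $d$, the slack is thus about $\alpha d^q$. A relative change $b$ in the weights displaces the state by about $bd$. We can therefore afford $b\approx\alpha d^{q-1}$.

Accordingly, for a stepsize $\eta$ and a threshold $\rho>0$, define
$$\hat p_t=\pi_{t-1}[p_t^\bullet],\qquad a_t^i=\frac{\|p_t^i-\hat p_t\|}{D}\in[0,1],\qquad b_t^i=\eta\,a_t^i\,\mathbf 1\{a_t^i\ge\rho\}. \tag{6}$$
The log-weight of expert $i$ may move by at most $b_t^i$ in round $t$. On a balanced system, Proposition 1(b) ensures that the disagreement $a_t^i$ remains visible in the state for as long as the resulting transient lasts.

**Constructing the Scores:**

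By (4), the offset $p_s$ affects the costs of rounds $s,\dots,s+\nu$. With $c_t=0$ for $t>T$, put
$$g_s=\sum_{k=0}^{\nu}\Psi_k^\top\nabla c_{s+k}(z_{s+k}),\qquad \Delta_s^i=\frac{\eta\,\langle g_s,\hat p_s-p_s^i\rangle}{\psi GD}\,\mathbf 1\{a_s^i\ge\rho\}. \tag{7}$$
Then $\|g_s\|\le\psi G$ and $|\Delta_s^i|\le b_s^i\le\eta$. The *score* of expert $i$ is $L_s^i=\sum_{s'=0}^s\Delta_{s'}^i$. We set $L_s^i=b_s^i=0$ for $s<0$.

The score $L_{t-h}^i$ is known at the start of round $t$. By then the disagreement that produced it may have disappeared, and applying it immediately could be unsafe. EW-DB holds the update back until the expert disagrees again.

> **Algorithm 1: EW-DB**
>
> **Input:** stepsize $\eta$, threshold $\rho$, mixing weight $\theta$.
>
> Set $\ell_{-1}^i=0$ and $\pi_{-1}^i=1/N$. For $t=0,\dots,T$:
> 1. Compute the offsets $p_t^i$ and the budgets $b_t^i$ in (6).
> 2. Let $\ell_t^i$ be the point of $[\ell_{t-1}^i-b_t^i,\ \ell_{t-1}^i+b_t^i]$ closest to $L_{t-h}^i$.
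> 3. Set $\pi_t^i\propto\exp(\ell_t^i)$ and apply $u_t=-Fx_t+\pi_t[p_t^\bullet]$.
> 4. Observe $c_t$ and $x_{t+1}$, and advance the experts using $w_t$.

Each round takes $\mathcal O(N)$ operations once the cover has been built. This is polynomial in $T$ only for fixed dimensions.

## V. Theoretical Result

In Theorems 1 and 2 and Corollary 1, Assumptions 1 and 2 hold and $\mathcal X$ is $(\alpha,q)$-uniformly convex with $\alpha>0$.

### A. Safety Result

**Theorem 1.** *Let*
$$C_1=\frac{D^{q-1}}{\nu^2\Lambda^q},\qquad C_2=2\nu\psi D,\qquad C_3=(\nu^2\Lambda)^{q/(q-1)}.$$
*Suppose $0<\eta\le1/(8h)$ and $\theta\epsilon_u\ge C_2\eta$. Then EW-DB is safe in each of the following cases:*

*(i) the system is balanced and $\eta\le C_1\alpha\rho^{q-2}$;*

*(ii) the system is arbitrary and $\theta\epsilon_x\ge C_3(\eta^q/\alpha)^{1/(q-1)}$.*

Case (i) does not involve $\epsilon_x$. For $q=2$ it asks only that the stepsize be at most a constant times the curvature. The proof is in Appendix B.

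### B. Regret Analysis

**Theorem 2 (Regret Bound).** *If $0<\eta\le1/(8h)$, then for all disturbances and costs,*
$$\mathrm{Reg}_T(\text{EW-DB})\le\mathcal O\Big(\frac{\log N}{\eta}+T(\eta+\rho+\theta)+1\Big).$$

**Corollary 1 (Sublinear Regret).**

*(i) On a balanced system, even with $\epsilon_x=0$, a safe deterministic algorithm achieves*
$$\mathrm{Reg}_T\le\mathcal O\left(\sqrt{\frac{T\log T}{\epsilon_u}}+T^{\frac{q-2}{q-1}}\Big(\frac{\log T}{\alpha}\Big)^{\frac1{q-1}}\right).$$

*(ii) On any system with $\epsilon_x>0$, a safe deterministic algorithm achieves*
$$\mathrm{Reg}_T\le\tilde{\mathcal O}\left(\sqrt{\frac T{\epsilon_u}}+\Big(\frac{T}{\epsilon_x\alpha^{1/(q-1)}}\Big)^{\frac{q-1}{2q-1}}\right).$$

*Proof.* We have $\log N=\mathcal O(\log T)$. For (i), take
$$\rho=\Big(\frac{\log T}{\alpha T}\Big)^{\frac1{q-1}},\qquad \eta=\min\Big\{\frac1{8h},\ \sqrt{\frac{\epsilon_u\log T}{T}},\ C_1\alpha\rho^{q-2}\Big\},$$
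and note that $\log T/(\alpha\rho^{q-2})=T\rho$. For (ii), take
$$\eta=\rho=\min\Big\{\frac1{8h},\ \sqrt{\frac{\epsilon_u}T},\ \Big(\frac{\epsilon_x\alpha^{1/(q-1)}}T\Big)^{\frac{q-1}{2q-1}}\Big\}.$$
In each case use the least $\theta$ allowed by Theorem 1, and apply Theorem 2. If this $\theta$ exceeds one, run $K_0$ instead. Its regret is $\mathcal O(T)\le\mathcal O(T\theta)$, so the same bound holds. ∎

### C. Lower Bound

**Theorem 3.** *Fix $m\ge1$ and $q\ge2$, and let $\overline w=1$ and $\mathcal U=\mathbb R^m$. There are a system with controllability indices $2,4,\dots,2m$ and positive constants $\kappa,\gamma,\alpha_0,c,T_0$ with the following property.*

*For every $T\ge T_0$ and $\alpha\in[0,\alpha_0]$, there is an $(\alpha,q)$-uniformly convex set $\mathcal X$ with $\mathcal K\neq\emptyset$ on which every safe algorithm, even a randomized one, has*
$$\mathbb E\,\mathrm{Reg}_T\ge c\left(\sqrt T+\min\Big\{T,\ \alpha^{-\frac1{q-1}}\,T^{1-\frac1{(q-1)q^{m-1}}}\Big\}\right)$$
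*for some fixed sequence of disturbances and $1$-Lipschitz linear costs. If $\alpha=0$, the minimum equals $T$ and $\mathcal X$ is a polytope. If $q=2$ and $\alpha>0$, then $\mathcal X$ is a finite intersection of Euclidean balls.*

The proof is in Appendix D. For $m=1$ the system is balanced, and the bound matches Corollary 1(i) in both $T$ and $\alpha$, up to logarithms. For fixed $\epsilon_u$ and fixed small $\alpha$, the worst-case rates without a state margin are therefore:

| Systems | State constraint | Regret |
|---|---|---|
| balanced | order $2\le q\le3$ | $\tilde\Theta(\sqrt T)$ |
| balanced | order $q>3$ | $\tilde\Theta(T^{(q-2)/(q-1)})$ |
| balanced | polytope | $\Theta(T)$ |
| indices $2,4,\dots,2m$ | order $q=2$ | $\Omega(T^{1-2^{1-m}})$ |

The case $m=2$ shows that Corollary 1(i) fails if indices may differ by two. For $q>2$ it fails with $\alpha$ fixed, and for $q=2$ it fails with $\alpha=T^{-1/2}$.

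### D. Proof of Theorem 2

Let $J_T(i)$ be the cost of expert $i$. We split the regret as in [3]:
$$\mathrm{Reg}_T=\underbrace{J_T(\mathcal A)-\min_iJ_T(i)}_{\text{Performance Gap}}+\underbrace{\min_iJ_T(i)-\inf_{K\in\mathcal K}J_T(K)}_{\text{Policy Set Gap}}.$$

The main difficulty is that an update may be held back for arbitrarily many rounds. The next lemma shows that the total amount held back stays small.

**Lemma 1 (Backlog).** *For all $i$ and $t$, $|L_t^i-\ell_t^i|\le h\eta$.*

*Proof.* Drop the index $i$, and set
$$Q_t=|L_{t-h}-\ell_t|+\sum_{s=t-h+1}^tb_s.$$
Since $|\Delta_s|\le b_s$, we have $|L_t-\ell_t|\le Q_t$. Also $Q_{-1}=0$.

If $\ell_t=L_{t-h}$, then $Q_t\le h\eta$. Otherwise the whole budget is used, so
$$|L_{t-h}-\ell_t|=|L_{t-h}-\ell_{t-1}|-b_t\le|L_{t-1-h}-\ell_{t-1}|+b_{t-h}-b_t.$$
This gives $Q_t\le Q_{t-1}$. By induction, $Q_t\le h\eta$ for all $t$. ∎

The weights thus stay close to those of ordinary exponential weights. In Appendix C we use this to bound the first gap, and we bound the second by a perturbation argument.

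**Lemma 2 (Performance Gap).** *If $\eta\le1/(8h)$, then for every $i$,*
$$J_T(\mathcal A)-J_T(i)\le\psi GD\Big(\frac{\log N}\eta+(T+1)(2\rho+6h\eta)\Big).$$

**Lemma 3 (Policy Set Gap).** *For every $K\in\mathcal K$ there is an $i$ with $J_T(i)-J_T(K)\le\mathcal O(T\theta+1)$.*

Adding these two bounds proves Theorem 2. ∎

## VI. Examples

The following examples are analytical; we report no simulations.

**The system of [3].** Take $A=\begin{bmatrix}1&1\\0&1/2\end{bmatrix}$, $B=(1,1)^\top$, the unit disc for $\mathcal X$, and $\mathcal U=[-1,1]$. The system is balanced, with $q=2$ and $\alpha=1/8$. The gain $F=(2/3,\ 5/6)$ gives
$$x_t=w_{t-1}+\big(\tfrac13w_{t-2}(1)+\tfrac16w_{t-2}(2)\big)(1,-2)^\top.$$
The worst-case values of $\|x_t\|$ and $|u_t|$ are $5\overline w/2$ and $2\overline w$. Choose $\kappa,\gamma$ so that $F$ is strongly stable. Corollary 1(i) then applies with $K_0=F$ and $\epsilon_u=1/5$ for every $\overline w\le0.4$, including the endpoint, where the state reaches the circle.

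**No strictly safe policy.** In the instances of Theorem 3, several linear policies are safe, yet the adversary can drive every safe algorithm onto the boundary of $\mathcal X$ (Remark 2). For $m=1$, $q=2$ and fixed $\alpha>0$, Corollary 1 gives $\tilde{\mathcal O}(\sqrt T)$ regret, while the guarantee of [3] does not apply.

**The input margin is needed.** Let $x_{t+1}=x_t+u_t+w_t$, with $\overline w=1$, $\mathcal X=[-3,3]$ and $\mathcal U=[-1,1]$. The gains $1/2$ and $1$ are safe. Under $w_t\equiv1$ their states converge geometrically to $2$ and $1$, and the state of any safe algorithm is nondecreasing.

Against a deterministic algorithm, use the cost $(x-2)^2$ up to time $\lfloor T/10\rfloor$. If the state is then at most $3/2$, use zero costs afterward. Otherwise use $(x-1)^2$. In either case the regret is at least $T/40-\mathcal O(1)$.

## VII. Conclusion

Curvature of the state constraint can replace the buffer zone in safe online control. On balanced systems we determined the resulting worst-case regret up to logarithms, and found that the $\sqrt T$ rate holds exactly for orders $q\le3$. The controllability indices, which do not affect the exponent of $T$ under a fixed positive margin, can change it when the margin is zero.

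Two questions remain open. We have no sublinear upper bound for unbalanced systems with zero state margin. We also do not know whether the cover of $\mathcal K$ can be replaced by a convex parameterization with the same guarantees.

## Appendix

### A. Supporting Lemma

**Lemma 4.** *Let $\pi$ and $\tilde\pi$ be probability vectors with $\tilde\pi^i\propto\pi^ie^{\delta^i}$, where $|\delta^i|\le b^i\le\bar b$. Then $\pi^i\le e^{2\bar b}\tilde\pi^i$, and for all vectors $f^i$,*
$$\|\tilde\pi[f^\bullet]-\pi[f^\bullet]\|\le e^{2\bar b}\sum_i\pi^ib^i\,\|f^i-\pi[f^\bullet]\|.$$

*Proof.* The normalizer $Z=\sum_i\pi^ie^{\delta^i}$ lies in $[e^{-\bar b},e^{\bar b}]$, which gives the first claim. For the second, write
$$\tilde\pi[f^\bullet]-\pi[f^\bullet]=Z^{-1}\sum_i\pi^i(e^{\delta^i}-1)(f^i-\pi[f^\bullet]),$$
and use $|e^{\delta^i}-1|\le e^{\bar b}b^i$. ∎

In particular, if $\eta\le1/(8h)$, then for all rounds $s,t$,
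$$\|(\pi_s-\pi_{s-1})[p_t^\bullet]\|\le2\eta D. \tag{8}$$

### B. Proof of Theorem 1

*Inputs.* By (2), $\pi_t[u_t^\bullet]\in\mathcal U_{\theta\epsilon_u}$. Apply (4) to the learner and expert $i$, and average with weights $\pi_t$:
$$z_t-\pi_t[z_t^\bullet]=\sum_{k=1}^{\nu}\Psi_k(\pi_{t-k}-\pi_t)[p_{t-k}^\bullet]. \tag{9}$$
Here and below, terms whose offset has a negative time index are zero. By (8), the right side has norm at most $2\nu\psi D\eta\le\theta\epsilon_u$. Hence $u_t\in\mathcal U$.

*Available slack.* Since $K_0$ is safe, $x_0=0\in\mathcal X$. Fix $t\ge1$, and put
$$\bar x_t=\pi_{t-1}[x_t^\bullet],\qquad V_t=\sum_{i,j}\pi_{t-1}^i\pi_{t-1}^j\|x_t^i-x_t^j\|^q.$$
Let $V_t'$ be the same sum for the states $x_t^{K_i}$. Then $V_t=(1-\theta)^qV_t'\le(1-\theta)V_t'$. Applying (5) to the states $x_t^{K_i}$, and then (2), gives
$$\bar x_t\in\mathcal X_{\alpha V_t+\theta\epsilon_x}. \tag{10}$$

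*Size of the transient.* Averaging (3) with weights $\pi_{t-1}$ and telescoping gives
$$\bar x_t-x_t=\sum_{k=1}^{\nu-1}\ \sum_{s=t-k}^{t-1}(\pi_s-\pi_{s-1})[M_kp_{t-1-k}^\bullet]. \tag{11}$$
There are at most $\nu^2/2$ terms. Fix one of them, call its norm $E$, and put
$$d^i=\sum_j\pi_{s-1}^j\|x_t^i-x_t^j\|.$$
By (3) and Proposition 1(a),
$$\|M_k(p_{t-1-k}^i-p_{t-1-k}^j)\|\le\Lambda\|x_t^i-x_t^j\|.$$
Lemma 4 therefore gives
$$E\le e^{2\eta}\Lambda\sum_i\pi_{s-1}^i\,b_s^i\,d^i. \tag{12}$$
Since $t-s\le\nu-1$, Lemma 4 also gives $\pi_{s-1}^i\le e^{2\eta(\nu-1)}\pi_{t-1}^i$. By Jensen's inequality,
$$\sum_i\pi_{s-1}^i(d^i)^q\le e^{4\eta(\nu-1)}V_t. \tag{13}$$
Note that $e^{2\eta+4\eta(\nu-1)}\le e^{1/2}<2$.

*Case (i).* The offset $p_s$ appears in (3) with lag index $t-1-s\le\nu-2$. Proposition 1(b) thus gives $\|p_s^i-p_s^j\|\le\Lambda\|x_t^i-x_t^j\|$, and so $a_s^i\le\Lambda d^i/D$. By (6),
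$$b_s^i\le\eta\rho^{2-q}(a_s^i)^{q-1}\le\eta\rho^{2-q}(\Lambda d^i/D)^{q-1}.$$
Substitute this into (12), use (13), and sum the terms of (11):
$$\|x_t-\bar x_t\|\le\nu^2\Lambda^qD^{1-q}\eta\rho^{2-q}\,V_t\le\alpha V_t.$$
By (10), $x_t\in\mathcal X$.

*Case (ii).* Use $b_s^i\le\eta$ in (12), followed by Jensen's inequality and (13). This gives $\|x_t-\bar x_t\|\le\nu^2\Lambda\eta V_t^{1/q}$. If the right side exceeds $\alpha V_t$, then $V_t^{1/q}<(\nu^2\Lambda\eta/\alpha)^{1/(q-1)}$. The right side is then at most $C_3(\eta^q/\alpha)^{1/(q-1)}\le\theta\epsilon_x$. In either event (10) gives $x_t\in\mathcal X$. ∎

**Remark 1.** Suppose the system is balanced and the constraints are replaced by $z_t\in\mathcal Z$ for a single uniformly convex set $\mathcal Z$. Then no margin of any kind is needed. Take $\theta=0$ and telescope (9) in place of (11). The only new update time is $s=t$, where $\|p_t^i-p_t^j\|\le(1+\|F\|)\|z_t^i-z_t^j\|$. Case (i) then goes through with $\nu$ replaced by $h$, and $\Lambda$ by $(1+\|F\|)\Lambda$.

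### C. Proofs Related to Theorem 2

**Proof of Lemma 2.** Fix $t$ and let $\tilde\pi^i\propto\exp(L_{t-1}^i)$. Since $|\Delta_t^i|\le\eta$, Hoeffding's lemma gives
$$\log\sum_ie^{L_t^i}-\log\sum_ie^{L_{t-1}^i}\le\tilde\pi[\Delta_t^\bullet]+\eta^2/2.$$
By Lemma 1, we may apply Lemma 4 to $\pi_{t-1}$ and $\tilde\pi$ with $\bar b=h\eta$. This gives
$$\tilde\pi[\Delta_t^\bullet]\le\pi_{t-1}[\Delta_t^\bullet]+4h\eta^2.$$
Without the indicator in (7), the average $\pi_{t-1}[\Delta_t^\bullet]$ would be zero. The indicator changes each term by at most $\eta\rho$, so $\pi_{t-1}[\Delta_t^\bullet]\le\eta\rho$. Summing over $t$, we obtain
$$L_T^i\le\log N+(T+1)(\eta\rho+5h\eta^2). \tag{14}$$

By convexity and (4),
$$J_T(\mathcal A)-J_T(i)\le\sum_{t=0}^T\langle\nabla c_t(z_t),z_t-z_t^i\rangle=\sum_{s=0}^T\langle g_s,p_s-p_s^i\rangle.$$
By (8), $\|p_s-\hat p_s\|\le2\eta D$. Hence
$$\langle g_s,p_s-p_s^i\rangle\le\psi GD\,(\Delta_s^i/\eta+\rho+2\eta).$$
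Sum over $s$, and use (14) and $h\ge2$. ∎

**Proof of Lemma 3.** By maximality, some $K_i$ satisfies $\|K-K_i\|\le1/T$. The difference $y_t=x_t^K-x_t^{K_i}$ obeys
$$y_{t+1}=(A-BK)y_t-B(K-K_i)x_t^{K_i}.$$
Thus $\|y_t\|\le\kappa^2\|B\|R/(\gamma T)$ and $\|u_t^K-u_t^{K_i}\|\le\kappa\|y_t\|+R/T$. Also $\|z_t^i-z_t^{K_i}\|\le2R\theta$. The costs are $G$-Lipschitz on the ball of radius $R$, so summing over $t$ proves the claim. ∎

### D. Proof of Theorem 3

The construction offers two safe policies that push input $j$ by $\pm r_j$, where $r_1\gg\dots\gg r_m$. The constraints let the learner change its use of input $m$ only slowly, and they tie each input to the next one. An early choice at the smallest scale then binds the learner at the largest scale. In this appendix, $C$ denotes constants that depend only on $m$ and $q$.

**The system.** There are $m$ controlled shift registers, and register $j\in[m]$ has length $2j$. There are also two uncontrolled registers $\mathsf a,\mathsf b$ of length $2m+1$. Write $x(j,l)$ for cell $l$ of register $j$, and set $u(\mathsf a)=u(\mathsf b)=0$. The dynamics are
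$$x_{t+1}(j,1)=u_t(j)+w_t(j,1),\qquad x_{t+1}(j,l+1)=x_t(j,l)+w_t(j,l+1).$$
The controllability indices are $2,4,\dots,2m$. With inputs and disturbances zero at negative times,
$$x_t(j,l)=u_{t-l}(j)+\omega_t(j,l),\qquad\omega_t(j,l)=\sum_{i=1}^lw_{t-l-1+i}(j,i). \tag{15}$$

Fix $1/(2m^2)\ge r_1\ge\dots\ge r_m>0$, and put $r_{m+1}=0$. Let $K_\pm$ be the linear policies
$$u_t(j)=\pm\tfrac12r_j\big(x_t(\mathsf a,1)+x_t(\mathsf b,1)\big).$$

**The constraint set.** For $\sigma\in\{\pm1\}^n$, let $v_\sigma(j,l)=l\,\sigma(j,l)$. Let $d_\sigma$ vanish on the uncontrolled registers, with
$$d_\sigma(j,l)=\tfrac12r_j\big(\sigma(\mathsf a,l+1)+\sigma(\mathsf b,l+1)\big)\qquad(j\in[m]).$$
Let $\Phi$ be the finite set of vectors in $\mathbb R^n$ whose entries have absolute values in $[2m]\cup\{1+r_{j+1}/r_j:j\in[m]\}$. For $\beta\ge0$, let $\mathcal X$ consist of the points $x$ such that
$$\langle\phi,x-v_\sigma\rangle+\beta\|x-v_\sigma\|^q\le|\langle\phi,d_\sigma\rangle|+2^q\beta\|d_\sigma\|^q \tag{16}$$
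for every $\phi\in\Phi$, where $\sigma=\operatorname{sign}\phi$. This is a polytope when $\beta=0$. It is a finite intersection of balls when $q=2$ and $\beta>0$.

**Lemma 5.** *There are $\beta_0\in(0,1]$, $C_0$ and $\kappa$, depending only on $m$ and $q$, such that for $\beta\le\beta_0$ the set $\mathcal X$ is $(\beta/C_0,q)$-uniformly convex, and $K_\pm$ are safe and $(\kappa,1/2)$-strongly stable.*

*Proof. Stability.* List the cells register by register, with the uncontrolled registers first. Then $A-BK_\pm$ is strictly lower triangular with entries in $[-1,1]$. Conjugating by $\operatorname{diag}(1,2n,\dots,(2n)^{n-1})$ makes its norm at most $1/2$.

*Safety.* Fix $\phi\in\Phi$, a time $t$ and any disturbances. Put $y=\omega_t-v_\sigma$. Each entry of $y$ is zero or has sign opposite to $\sigma$. Hence $\langle\phi,y\rangle\le-\|y\|_1$. Also $\|y\|_1\le C$.

All summands of $\omega_t(\mathsf a,l+1)$ deviate from $\sigma(\mathsf a,l+1)$ in the same direction, so
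$$|w_{t-l-1}(\mathsf a,1)-\sigma(\mathsf a,l+1)|\le|y(\mathsf a,l+1)|.$$
The same holds for $\mathsf b$. By (15), the state under $K_\pm$ therefore satisfies
$$x_t-v_\sigma=y\pm d_\sigma+\chi,\qquad\|\chi\|_1\le\frac{mr_1}2\|y\|_1\le\frac{\|y\|_1}{4m}.$$
Since $\|\phi\|_\infty\le2m$, the left side of (16) is at most
$$-\tfrac12\|y\|_1+4^q\beta\|y\|_1^q+|\langle\phi,d_\sigma\rangle|+2^q\beta\|d_\sigma\|^q.$$
For small enough $\beta_0$, the first two terms have a nonpositive sum.

*Uniform convexity.* We may assume $\beta>0$. Definition 1 is preserved by intersections and translations. It therefore suffices to consider $S=\{f\le c'\}$, where $f(y)=\langle\phi,y\rangle+\beta\|y\|^q$ and $0\le c'\le C$.

On $S$ we have $\beta\|y\|^{q-1}\le\max\{1,c'+\|\phi\|\}$, so $\|\nabla f\|\le C$ there. The parallelogram law and $q\ge2$ give
$$\Big\|\frac{y+y'}2\Big\|^q+\Big\|\frac{y-y'}2\Big\|^q\le\Big(\frac{\|y\|^2+\|y'\|^2}2\Big)^{q/2}\le\frac{\|y\|^q+\|y'\|^q}2.$$
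Thus $f\le c'-2^{-q}\beta\|y-y'\|^q$ at the midpoint of any $y,y'\in S$. On the boundary of $S$ we have $f=c'$. The midpoint is therefore at distance at least $2^{-q}\beta\|y-y'\|^q/C$ from the boundary. ∎

From now on, $\alpha_0=\beta_0/C_0$ and $\beta=C_0\alpha$.

**Probing a safe algorithm.** We use disturbances of the form $w_t(j,l)=\xi_{t-l+1}(j)$, with signs $\xi_s(j)\in\{\pm1\}$ and $\xi_s\equiv1$ for $s<0$. The signs $\xi_s$ first appear in $w_s$, so they may be chosen after $u_s$. For $t\ge2m+1$, equation (15) gives $\omega_t=v_\sigma$, where $\sigma(j,l)=\xi_{t-l}(j)$.

Only finitely many sequences of disturbances and costs occur below. For almost every random seed the algorithm is safe on all of them. We fix such a seed except when taking expectations.

In the actual run, $\xi_s(\mathsf a)=\xi_s(\mathsf b)=1$ for all $s$. A *probe at time $s$* is an alternative run that agrees with the actual one until $u_s$ has been chosen. It then uses zero costs and the signs
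$$\xi_{s'}(\mathsf a)=1,\quad\xi_{s'}(\mathsf b)=-1\quad(s'\ge s),\qquad\xi_{s'}(i)=\operatorname{sign}u_{s'}(i)\quad(s'>s,\ i\in[m]),$$
where $\operatorname{sign}0=1$. We remain free to choose $\xi_s(i)$ for $i\in[m]$.

Consider a time $t>s$ of the probe, with $2m+1\le t\le T$. Then $d_\sigma(i,l)$ equals $r_i$ for $l\ge t-s$, and is zero otherwise. Cells with $l<t-s$ contribute nonnegatively to $\langle\phi,x_t-v_\sigma\rangle$. So for every $\phi\in\Phi$ with sign $\sigma$, constraint (16) implies
$$\sum_{i\in[m],\,l\ge t-s}\phi(i,l)\,u_{t-l}(i)\le\Big|\sum_{i\in[m],\,l\ge t-s}\phi(i,l)\,r_i\Big|+2^q\beta\|d_\sigma\|^q. \tag{17}$$
Every input in (17) belongs to the actual run.

**Step 1: Input $j$ has size at most $Cr_j$.** Let $2(m-j)+1\le s\le T-2m$. Probe with $\xi_s(i)=\operatorname{sign}u_s(i)$, and take $t=s+2j$ and $\phi=\sigma$. Only registers $i\ge j$ appear in (17), so
$$|u_s(j)|\le Cr_j+\sum_{i>j}\ \sum_{l=2j+1}^{2i}|u_{s+2j-l}(i)|.$$
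The time indices on the right lie between $2(m-i)+1$ and $s$. Downward induction on $j$ gives $|u_s(j)|\le Cr_j$ on the stated range. In particular,
$$|u_s(j)|\le Cr_j\qquad(j\in[m],\ 2m\le s\le T-2m). \tag{18}$$

**Step 2: The actual run.** Let $I=\{4m,\dots,T-2m\}$. Use signs $+1$ before time $2m$, and zero costs outside $I$. Choose $\mu\in\{\pm1\}$ with $\mu\,\mathbb E\,u_{2m}(m)\le0$. Then set
$$\xi_s(i)=-\mu\quad(s\ge2m,\ i\in[m]),\qquad c_s(x,u)=-\mu\,u(1)\quad(s\in I).$$
These sequences do not depend on the seed. Put $S_j=\mu\sum_{s\in I}\mathbb E\,u_s(j)$. The policy $K_\mu$ plays $u_s(1)=\mu r_1$ on $I$, so
$$\mathbb E\,\mathrm{Reg}_T\ge r_1|I|-S_1. \tag{19}$$

**Step 3: Each input is tied to the next.** Let $4m-2j+1\le s\le T-2m$. Probe with $\xi_s(i)=\mu$, and take $t=s+2j-1$. Again only registers $i\ge j$ appear in (17). Their cells have sign $\mu$ at $l=2j-1$, and sign $-\mu$ at $l\ge2j$.

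Choose $\phi=\sigma$, except for the entries
$$\phi(i,2j-1)=\mu\cdot\begin{cases}1+r_{j+1}/r_j,&i=j,\\2,&i=j+1,\\2(i-j)+1,&i\ge j+2.\end{cases}$$
Register $i\ge j$ has $2(i-j)+1$ cells with $l\ge2j$. Its coefficients in (17) therefore sum to $\mu r_{j+1}/r_j$ if $i=j$, to $-\mu$ if $i=j+1$, and to zero otherwise. The absolute value in (17) vanishes, and the right side is at most $C\beta r_j^q$.

For $j=m$, inequality (17) reads
$$\mu\big(u_s(m)-u_{s-1}(m)\big)\le C\beta r_m^q\qquad(2m<s\le T-2m).$$
By the choice of $\mu$, it follows that
$$S_m/r_m\le C\beta r_m^{q-1}T^2. \tag{20}$$

For $j<m$, sum (17) over $s\in I$ and take expectations. By (18), shifting the time index back by at most $2m$ changes the sum for any register $i\ge j$ by at most $Cr_j$. Hence
$$\frac{r_{j+1}}{r_j}S_j-S_{j+1}\le Cr_j+C\beta r_j^qT.$$
Dividing by $r_{j+1}$ gives
$$\frac{S_j}{r_j}-\frac{S_{j+1}}{r_{j+1}}\le C\frac{r_j}{r_{j+1}}+C\beta T\frac{r_j^q}{r_{j+1}}. \tag{21}$$

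**Step 4: Choice of scales.** For a small constant $c_0\le1/(2m^2)$, set
$$\tau=T^{-\frac1{(q-1)q^{m-1}}},\qquad\zeta=c_0\min\{\alpha^{-\frac1{q-1}},\ 1/\tau\},\qquad r_j=\zeta\,\tau^{q^{j-1}}.$$
Then $r_1\le c_0$ and $r_m^{q-1}T=\zeta^{q-1}$. For $j<m$,
$$r_j^q/r_{j+1}=\zeta^{q-1},\qquad r_j/r_{j+1}=T^{q^{j-m}}\le\sqrt T.$$
Also $\beta\zeta^{q-1}\le C_0c_0^{q-1}$. Adding (20) and the inequalities (21) gives
$$S_1/r_1\le C\sqrt T+Cc_0^{q-1}T\le T/4,$$
once $c_0$ is small and $T$ is large. Since $|I|\ge T/2$ for large $T$, inequality (19) yields
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{r_1T}4=\frac{c_0}4\min\{T,\ \alpha^{-\frac1{q-1}}\tau T\}.$$

**Step 5: The $\sqrt T$ term.** This is the standard random-sign argument. Take instead $r_j=1/(2m^2)$ for all $j$, and $\xi\equiv1$. On $I$, use costs $\pm u(1)$ with independent uniform signs, and use zero costs elsewhere. The learner's expected cost is zero. By Khintchine's inequality, the better of $K_\pm$ has expected cost at most $-r_1\sqrt{|I|/2}$. Some fixed cost sequence therefore gives expected regret $\Omega(\sqrt T)$.

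Choosing whichever of the two instances gives the larger bound proves Theorem 3. ∎

**Remark 2.** These instances admit no state margin. Take $\xi_s(\mathsf a)=1$, $\xi_s(\mathsf b)=-1$ and $\xi_s(i)=\operatorname{sign}u_s(i)$ for all $s\ge0$. For $t\ge2m+1$ we then have $d_\sigma=0$, and (16) with $\phi=\sigma$ forces $x_t=v_\sigma$. This is a boundary point of $\mathcal X$, because $v_\sigma+\delta\sigma$ violates (16) for every $\delta>0$.
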